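# An elementary proof that the node and edge relaxations of graph bisection coincide

Claude

*Autonomous unpublished manuscript*

**Abstract**

Poljak and Rendl proved that the node relaxation and the semidefinite edge relaxation of graph bisection with prescribed part sizes have the same value. We give a self-contained proof in two short steps. One inequality is obtained by moving along a line to a sphere, and the other by minimizing a mean square. The proof invokes no duality, minimax or separation theorem, and it has no case distinctions. It allows arbitrary real weights and all part sizes, and it shows that the maximum in the node relaxation is attained.

The same argument gives the corresponding theorems for bisection with bounded imbalance and for the max-cut problem.

## 1 Introduction

The bisection problem asks for a cut of least weight that splits the $n$ nodes of a weighted graph $(G,c)$ into two parts whose sizes differ by a given number $k$. A cut can be encoded by a $\pm1$-vector on the nodes or by a $0/1$-vector on the pairs of nodes. Relaxing the first encoding gives a lower bound $\nu(G,c,k)$, and relaxing the second gives a lower bound $\eta(G,c,k)$. The main theorem of Poljak and Rendl [11, Theorem 2.1] says that $\nu=\eta$.

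We prove each inequality by a direct construction. For $\nu\le\eta$, we factor a feasible matrix of the edge relaxation, keep one column, and move it along a line until it is feasible for the node relaxation. For $\nu\ge\eta$, we choose the diagonal correction that violates the desired inequality least in mean square. Any remaining violation, used as a weight function, would produce a feasible matrix of cost below $\eta$.

Section 2 contains the proof and closes with a comparison to earlier work. Section 3 treats part sizes whose difference lies in a given interval, and Section 4 treats the max-cut problem.

**Notation.** The graph $G$ has nodes $1,\dots,n$, where $n\ge2$. The weights $c_{ij}$, $i<j$, are real numbers of any sign, and $c_{ij}=0$ if $ij$ is not an edge. The *Laplacian* $L$ is the symmetric matrix with

$$x^tLx=\sum_{i<j}c_{ij}(x_i-x_j)^2 .$$

We write $e$ for the all-ones vector, $J=ee^t$, and $X\succeq0$ if $X$ is symmetric positive semidefinite. For real $s$, let $s_+=\max(s,0)$. Finally,

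$$\mathcal U:=\{u\in\mathbb R^n\mid e^tu=0\},\qquad 
\mathcal S_k:=\{x\in\mathbb R^n\mid \|x\|^2=n,\ e^tx=k\}.$$

## 2 Bisection with prescribed sizes

Let $0\le k\le n$. In the bisection problem $k$ is an integer of the same parity as $n$, but we do not need this. The *node relaxation*, due to Boppana [1] for $k=0$ and to Rendl and Wolkowicz [13] in general, is

$$\nu(G,c,k):=\max_{u\in\mathcal U}\ \min_{x\in\mathcal S_k}\ \tfrac14\,x^t(L+\operatorname{diag}(u))x. \tag{1}$$

This is the definition in [11], with $x$ multiplied by $\sqrt n$. The *edge relaxation* of [11] is

$$\eta(G,c,k):=\min\Big\{\sum_{i<j}c_{ij}y_{ij}\ \Big|\ \tfrac12J-Y\succeq0,\ \ \sum_{i<j}y_{ij}=\tfrac14(n^2-k^2)\Big\}, \tag{2}$$

where $Y=(y_{ij})$ ranges over the symmetric matrices with zero diagonal.

**Theorem 2.1** [11] *For every weighted graph $(G,c)$ on $n\ge2$ nodes and every real $k\in[0,n]$, the maximum in (1) is attained, and $\nu(G,c,k)=\eta(G,c,k)$.*

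We first rewrite (2). The matrix $X=J-2Y$ has unit diagonal and satisfies $e^tXe=n^2-4\sum_{i<j}y_{ij}$ and $\operatorname{tr}(LX)=4\sum_{i<j}c_{ij}y_{ij}$. Hence $\eta=\eta(G,c,k)$ is given by

$$4\eta=\min_{X\in\mathcal F_k}\operatorname{tr}(LX),\qquad 
\mathcal F_k:=\{X\succeq0\mid X_{11}=\dots=X_{nn}=1,\ e^tXe=k^2\}. \tag{3}$$

The sphere $\mathcal S_k$ consists of the points $\frac kn e+\sqrt{n-k^2/n}\;w$, where $w$ is a unit vector of $\mathcal U$. Let $\mathbb E$ denote the average over $\mathcal S_k$ with $w$ uniformly distributed. We use two properties of this average.

(a) $\mathbb E[x_i^2]=1$ for every $i$, since by symmetry these $n$ numbers are equal, and their sum is $n$.

(b) A continuous nonnegative function with average zero vanishes identically.

By (a), the compact set $\mathcal F_k$ contains $\mathbb E[xx^t]$, so the minimum in (3) exists.

**Lemma 2.1** *For every symmetric matrix $M$ and every $X\in\mathcal F_k$, there is $x\in\mathcal S_k$ with $x^tMx\le\operatorname{tr}(MX)$.*

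**Proof.** Let $w$ minimize $w^tMw$ among the unit vectors of $\mathcal U$. Adding $\lambda I$ to $M$ adds $\lambda n$ to both sides of the desired inequality, so we may assume that $w^tMw=0$. Then $z^tMz\ge0$ for all $z\in\mathcal U$.

Write $X=ZZ^t$ with $Z$ square. The row vector $e^tZ$ has length $k$. After multiplying $Z$ on the right by an orthogonal matrix, we may assume that $e^tZ=(k,0,\dots,0)$. The columns of $Z$ then satisfy

$$e^tz_1=k,\qquad \|z_1\|^2\le\operatorname{tr}X=n,\qquad z_2,\dots,z_n\in\mathcal U .$$

Choose the sign of $w$ so that $w^tMz_1\le0$, and choose $\tau\ge0$ so that $x:=z_1+\tau w$ has $\|x\|^2=n$. Then $x\in\mathcal S_k$, and

$$x^tMx=z_1^tMz_1+2\tau\,w^tMz_1\le z_1^tMz_1\le\sum_{j=1}^nz_j^tMz_j=\operatorname{tr}(MX).\qquad\square$$

**Lemma 2.2** *There is $u\in\mathcal U$ such that $x^t(L+\operatorname{diag}(u))x\ge4\eta$ for all $x\in\mathcal S_k$.*

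**Proof.** Put $g(x):=4\eta-x^tLx$. Let $H$ be the finite-dimensional space of functions on $\mathcal S_k$ of the form $h(x)=\sum_iu_ix_i^2$ with $u\in\mathcal U$. We need $h\in H$ with $h\ge g$, so we minimize the continuous function

$$\Phi(h):=\mathbb E\big[(g-h)_+^2\big],\qquad h\in H .$$

We have $\mathbb E[h]=0$ by (a). Since $s_+^2\ge2s_+-1=|s|+s-1$, it follows that

$$\Phi(h)\ge\mathbb E|g-h|+\mathbb E[g]-1 .$$

Thus $\Phi(h)$ tends to infinity with $\mathbb E|h|$, which is a norm on $H$ by (b). So a minimizer $h$ exists.

Put $\rho:=(g-h)_+$. For all $f\in H$ and all real $\tau$,

$$\mathbb E[\rho^2]\le\Phi(h+\tau f)\le\mathbb E[(\rho-\tau f)^2],$$

where the second inequality holds because $g-h\le\rho$. The right-hand side is therefore smallest at $\tau=0$, which gives

$$\mathbb E[\rho f]=0\qquad\text{for all }f\in H. \tag{4}$$

Suppose that $\rho$ is not identically zero. By (b) we may define $X:=\mathbb E[\rho\,xx^t]/\mathbb E[\rho]$. As a weighted average of matrices $xx^t$ with $x\in\mathcal S_k$, it satisfies $X\succeq0$, $\operatorname{tr}X=n$ and $e^tXe=k^2$. Its diagonal entries are equal, by (4) with $f=x_i^2-x_j^2$. Hence $X\in\mathcal F_k$. But (4) with $f=h$ gives

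$$4\eta-\operatorname{tr}(LX)=\frac{\mathbb E[\rho g]}{\mathbb E[\rho]}=\frac{\mathbb E[\rho(g-h)]}{\mathbb E[\rho]}=\frac{\mathbb E[\rho^2]}{\mathbb E[\rho]}>0,$$

contrary to (3). So $\rho=0$, that is, $h\ge g$. $\square$

**Proof of Theorem 2.1.** Let $X$ be optimal in (3). For every $u\in\mathcal U$, Lemma 2.1 gives

$$\min_{x\in\mathcal S_k}x^t(L+\operatorname{diag}(u))x\le\operatorname{tr}(LX)+\sum_iu_i=4\eta .$$

By Lemma 2.2, equality holds for some $u$. $\square$

The remarks below are not used in any proof.

**Remark 2.1** (Earlier proofs.) The proof in [11] applies a conic duality theorem to (2), separately for $k=0$ and $k>0$. It uses five further lemmas to compute a dual cone and to eliminate the multiplier of the cardinality constraint. The elimination involves a three-case analysis of an eigenspace.

The closest later work is that of Poljak, Rendl and Wolkowicz [12], who gave short proofs of equivalences of this kind. Their method rests on Lagrangian duality, including strong duality for the trust region subproblem, and it moves the squared linear constraints into the objective. For $k=0$, Schuster and Liśkiewicz [14] identify Boppana's bound with a semidefinite bound by semidefinite duality. For problems without a cardinality constraint, Chrétien and Corset [3] use the subdifferential of the largest eigenvalue.

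The shortest route we know from standard results is to exchange max and min by a minimax theorem, and then pass from matrices to vectors by Pataki's rank bound [10] or the Sturm–Zhang decomposition [15]. See [8] for a recent use of the rank bound in such a step. That route imports two theorems, and it needs a further argument to show that the supremum over $u$ is attained. Here Lemma 2.1 replaces the rank theorem by one explicit move. Lemma 2.2 replaces both the minimax theorem and the attainment argument by one unconstrained minimization.

**Remark 2.2** (Sources of the ideas.) Shifting by the least eigenvalue and following its eigenvector to the sphere is a known device for the trust region subproblem. See Moré and Sorensen [9], Fortin and Wolkowicz [6], and especially Ho-Nguyen and Kılınç-Karzan [7, Theorem 4]. Obtaining multipliers from an auxiliary minimization is also classical, as in the proofs of Farkas' lemma in [4] and of Gordan's theorem in [2, Section 2.2].

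Two observations make these devices work here for all $k$ at once. Rotating the factor $Z$ puts the whole cardinality constraint on one column, and the symmetry (a) takes the place of a Slater condition.

**Remark 2.3** (The multiplier we avoid.) Our proof assigns no multiplier to the constraint $e^tXe=k^2$. An optimal one need not exist, so attainment in (1) cannot simply be read off from the semidefinite dual of (3). That dual maximizes $\frac14(\sum_iz_i-k^2t)$ over $z\in\mathbb R^n$ and $t\in\mathbb R$, subject to $N:=tJ+L-\operatorname{diag}(z)\succeq0$.

Take $k=0$ and the star on four nodes with centre $1$ and unit weights. Every $X\in\mathcal F_0$ has $Xe=0$, so $\operatorname{tr}(LX)=\sum_{j=2}^4(2-2X_{1j})=8$ and $\eta=2$. A dual solution of value $2$ would satisfy $\operatorname{tr}(NX)=0$ for $X=\frac13(4I-J)\in\mathcal F_0$. Then $N$ would annihilate $\mathcal U$, and so be a multiple of $J$. This is impossible, because $N_{12}=t-1$ and $N_{23}=t$.

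## 3 Bisection with bounded imbalance

Now let the difference of the part sizes range over an interval $[\ell,k]$. Put

$$\mathcal S_{\ell k}:=\bigcup_{\ell\le\kappa\le k}\mathcal S_\kappa,\qquad \mathcal F_{\ell k}:=\bigcup_{\ell\le\kappa\le k}\mathcal F_\kappa ,$$

where $\kappa$ is real. Both sets are compact. The bounds $\nu(G,c,\ell,k)$ and $\eta(G,c,\ell,k)$ of [11, Section 3] are obtained by using them in (1) and (3) in place of $\mathcal S_k$ and $\mathcal F_k$.

**Theorem 3.1** [11] *For all real $0\le\ell\le k\le n$, the maximum defining $\nu(G,c,\ell,k)$ is attained and equals $\eta(G,c,\ell,k)$.*

**Proof.** An optimal $X\in\mathcal F_{\ell k}$ lies in some $\mathcal F_\kappa$, and Lemma 2.1 for this $\kappa$ gives $\nu\le\eta$ as before.

For the converse, define $\mathbb E$ by choosing $\kappa$ uniformly in $[\ell,k]$ and then averaging over $\mathcal S_\kappa$. Properties (a) and (b) hold on $\mathcal S_{\ell k}$. Every weighted average $X$ of matrices $xx^t$ with $x\in\mathcal S_{\ell k}$ satisfies $\ell^2\le e^tXe\le k^2$. Hence the proof of Lemma 2.2 applies with $\mathcal S_{\ell k}$ and $\mathcal F_{\ell k}$. $\square$

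## 4 Bounds for max-cut

The eigenvalue bound of Delorme and Poljak [5] and the edge relaxation of the max-cut problem are

$$\varphi(G,c):=\min_{u\in\mathcal U}\frac n4\lambda_{\max}(L+\operatorname{diag}(u)),\qquad 
\psi(G,c):=\max\Big\{\sum_{i<j}c_{ij}y_{ij}\ \Big|\ \tfrac12J-Y\succeq0\Big\},$$

where $Y$ is again symmetric with zero diagonal.

**Theorem 4.1** [11] *Every weighted graph on $n\ge2$ nodes satisfies $\varphi(G,c)=\psi(G,c)$.*

**Proof.** Every $X\succeq0$ with unit diagonal has $0\le e^tXe\le n^2$, so $\eta(G,-c,0,n)=-\psi(G,c)$. If $\|x\|^2=n$, then $x$ or $-x$ lies in $\mathcal S_{0n}$. Therefore

$$\nu(G,-c,0,n)=\max_{u\in\mathcal U}\frac n4\lambda_{\min}(-L+\operatorname{diag}(u))=-\varphi(G,c),$$

where the last step replaces $u$ by $-u$. Now apply Theorem 3.1. $\square$

## References

[1] R. B. Boppana, Eigenvalues and graph bisection: an average-case analysis, Proc. 28th IEEE Symposium on Foundations of Computer Science (1987) 280–285.

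[2] J. M. Borwein and A. S. Lewis, Convex Analysis and Nonlinear Optimization, Springer, 2000.

[3] S. Chrétien and F. Corset, Using the eigenvalue relaxation for binary least-squares estimation problems, arXiv:0902.1324, 2009.

[4] A. Dax, An elementary proof of Farkas' lemma, SIAM Review 39 (1997) 503–507.

[5] C. Delorme and S. Poljak, Laplacian eigenvalues and the maximum cut problem, Math. Programming 62 (1993) 557–574.

[6] C. Fortin and H. Wolkowicz, The trust region subproblem and semidefinite programming, Optim. Methods Softw. 19 (2004) 41–67.

[7] N. Ho-Nguyen and F. Kılınç-Karzan, A second-order cone based approach for solving the trust-region subproblem and its variants, arXiv:1603.03366, 2016.

[8] H. Hu and M. Xu, Exact convex reformulations of binary quadratic programs from facially reduced semidefinite relaxations, arXiv:2610.11154, 2026.

[9] J. J. Moré and D. C. Sorensen, Computing a trust region step, SIAM J. Sci. Statist. Comput. 4 (1983) 553–572.

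[10] G. Pataki, On the rank of extreme matrices in semidefinite programs and the multiplicity of optimal eigenvalues, Math. Oper. Res. 23 (1998) 339–358.

[11] S. Poljak and F. Rendl, Nonpolyhedral relaxations of graph-bisection problems, SIAM J. Optimization 5 (1995) 467–487. We refer to the preprint of March 22, 1993.

[12] S. Poljak, F. Rendl and H. Wolkowicz, A recipe for semidefinite relaxation for (0,1)-quadratic programming, J. Global Optimization 7 (1995) 51–73.

[13] F. Rendl and H. Wolkowicz, A projection technique for partitioning the nodes of a graph, Ann. Oper. Res. 58 (1995) 155–179.

[14] M. R. Schuster and M. Liśkiewicz, New abilities and limitations of spectral graph bisection, Proc. ESA 2017; arXiv:1701.01337.

[15] J. F. Sturm and S. Zhang, On cones of nonnegative quadratic functions, Math. Oper. Res. 28 (2003) 246–267.
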